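# Sublinear-Time Algorithms for the Planted $l$-Partition Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph $l$-partition problem asks for a division of the $n$ nodes of a graph into $l$ groups of the same size, with as few edges as possible between groups. In the planted model, edges appear with probability $p$ inside $l$ hidden groups and with probability $r<p$ between them. Condon and Karp showed that for fixed $l$ and $p-r\ge n^{-1/2+\epsilon}$, the optimal partition can be found in linear time with probability $1-\exp(-n^{\Theta(\epsilon)})$.

We give two faster algorithms, which are told $l,p,r$ and can probe entries of the adjacency matrix. For constants $0<r<p<1$ and every $l\le c\sqrt n/\log n$, where $c=c(p,r)>0$, the first finds the optimal partition with probability $1-1/n$ using $O(n(l+\log n))$ probes. This number of probes is best possible. The running time is $O(n^{1.63})$, and it is the optimal $O(n(l+\log n))$ when $l\le n^{0.44}$. Earlier polynomial-time bounds come within logarithmic factors of this number of probes only for $l$ up to about $n^{1/3}$. The second algorithm covers the whole range of Condon and Karp. There it keeps the failure probability $\exp(-n^{\Theta(\epsilon)})$ and runs in time smaller than the number of edges by a factor $n^{\Theta(\epsilon)}$.

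## 1 Introduction

An *$l$-partition* of an $n$-node graph divides the nodes into $l\ge2$ groups of size $n/l$. Its *cut size* is the number of edges joining different groups, and it is *optimal* if no $l$-partition has a smaller cut size. Finding an optimal partition is NP-hard already for $l=2$ [14], so algorithms for the problem are often compared on random inputs.

The standard distribution is the *planted $l$-partition model*. The nodes receive a uniformly random coloring with $n/l$ nodes of each of $l$ colors. Each pair of nodes then becomes an edge independently, with probability $p$ if the two colors agree and probability $r<p$ otherwise. Write $\Delta=p-r$. When $\Delta$ is large enough, the color classes form the unique optimal partition.

Dyer and Frieze [11] and Boppana [5] gave early polynomial-time algorithms for models of this kind. Condon and Karp [10] obtained linear time, with failure probability $\exp(-n^{\Theta(\epsilon)})$, for fixed $l$ and $\Delta\ge n^{-1/2+\epsilon}$. Much later work reduced $\Delta$ or allowed $l$ to grow [21, 8]. For fixed $l$, the exact threshold for recovering the colors is known [1, 22, 2]. For constant $p$ and $r$, polynomial time suffices up to $l$ of order $\sqrt n$, and there is evidence that one cannot go much further [8, 7].

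This paper concerns the running time. An algorithm need not read the whole graph, so we let it *probe* any entry of the adjacency matrix $A$ in unit time. We also charge unit time for an arithmetic operation. Unlike the algorithm of [10], ours are given $p$ and $r$. If the graph is stored as sorted adjacency arrays, binary search simulates a probe in time $O(\log n)$.

Our bounds involve two quantities:
$$H=\frac{\Delta^2}{p(1-r)}\le 1,\qquad \lambda=\lceil\ln(n/\delta)\rceil .$$
Here $\delta$ is the permitted failure probability, and $O(1/H)$ probes suffice to tell density $p$ from density $r$. **Throughout, we assume $\delta\le1/10$ and $\lambda\le n^{1/5}$.** The parameters $l,p,r,\delta$ may all depend on $n$, and $K$ denotes a large absolute constant.

Algorithms that make few probes first find a *core* of nodes of each color, and then compare the other nodes with the cores. The second step can be done with about $nl/H$ probes. The best earlier bound that we know for doing the first step in polynomial time is about $l^4/H^2$ probes [23]. For constant $p$ and $r$, this start-up cost dominates once $l>n^{1/3}$, and it approaches $n^2$ as $l$ approaches $\sqrt n$.

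We lower the start-up cost by a factor of about $l$ by probing narrow rectangles of $A$. Comparing about $l$ rows along about $l^2/H^2$ columns yields one node of each color. When $m$ nodes of each color are known, a fraction $1/m$ of these columns is enough to recognize further nodes. We therefore double the number of rows and halve the number of columns repeatedly. Each rectangle has area about $l^3/H^2$.

Section 3 presents this algorithm. In Section 4 we show that **if $nH^2\ge Kl^2\lambda$**, it finds the optimal partition with probability at least $1-\delta$, using
$$O\!\left(\frac{n(l+\lambda)}H+\frac{l^3\lambda^2\log(2/H)}{H^2}\right)\text{ probes}\qquad\text{and}\qquad O\!\left(\frac{n(l+\lambda)}H+\frac{l^{3.26}\lambda^3}{H^2}\right)\text{ time}.$$
Section 5 treats weaker signals. **If $nH\ge Kl^2\lambda$**, a second algorithm succeeds with the same probability in time
$$O\!\left(\frac{n(l+\lambda)}H+\frac{l^4\lambda^2}{H^2}\right).$$
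In Section 6 we show that, in these ranges, every algorithm needs $\Omega(n(l+\lambda)/H)$ probes, provided that $l\ge\lambda$ or the odds ratio $\rho=p(1-r)/(r(1-p))$ is bounded.

Two special cases illustrate these bounds.

* For constants $0<r<p<1$ and $\delta=1/n$, the number of probes is optimal for all $l\le c\sqrt n/\log n$, and the time is optimal for all $l\le n^{0.44}$. At the top of the range, the earlier $n^{2-o(1)}$ probes become $O(n^{3/2})$ probes and $O(n^{1.63})$ time.
* For fixed $l$, bounded $\rho$ and $nH\ge Kl^2\lambda$, the time complexity is $\Theta(n\lambda/H)$. When $\delta=1/n$, this condition is within a constant factor of the threshold for recovering the colors.

## 2 Related Work

The closest work is on clustering with a faulty oracle, which corresponds to $p=1-r$ and allows groups of unequal size. Mazumdar and Saha [20] proved a lower bound of order $nl/H$ and nearly matched it with an inefficient algorithm. Efficient algorithms were given there and by Larsen, Mitzenmacher and Tsourakakis [16] and Peng and Zhang [24]. Xia and Huang [30] obtained $O(n(l+\log n)/H)$ probes plus a start-up term polynomial in $l$, $1/H$ and $\log n$. They also proved a lower bound of order $n\log n/H$. For equal groups, Mukherjee, Peng and Zhang [23] use $nl/H+l^4/H^2$ probes, up to logarithmic factors.

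Thus the form of our leading term is due to [20, 30]. Our main contribution is the smaller start-up cost of the first algorithm. The second algorithm has the same start-up probe count as [23], up to logarithmic factors, and its point is that the running time is equally small. We prove the lower bound in full because we need exactly equal groups, general $p$ and $r$, and the dependence on $\delta$.

Other work studies adaptive sampling for fixed $l$ [31] and sharp thresholds for growing $l$ [9, 15]. For a single planted clique, Mardia, Asi and Chandrasekher [18] gave an algorithm running in time about $n^{3/2}$. It relies on degrees, which do not distinguish the colors in our model.

Several of our tools are borrowed. Growing a core by successive augmentation, and analyzing later steps against sets that do not depend on the edges, come from [10]. Common-neighbor tests appear in [8, 20, 9], and Even, Giraud and Verzelen [12] showed that pairwise comparisons can beat spectral methods when there are many small groups. Valiant [28] used fast matrix multiplication to find correlated pairs. Our last phase plays the role of the bandit step of [30], using random walks in the manner of Feige et al. [13]. The second algorithm projects fresh rows as in [21, 29], and applies a matrix polynomial to random vectors as in [25, 27].

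## 3 Algorithm

The algorithm has three phases. The first finds some nodes of each color, the second enlarges these sets into cores, and the third classifies all other nodes.

Number the nodes $1,\dots,n$. Let $K_1$ be a large integer constant, and let $K$ be large in terms of $K_1$. Put
$$\beta=\lceil 40/H\rceil,\qquad t=50\lambda\beta .$$
The *core* of a color consists of the first $t$ nodes of that color.

Let $m^*$ be the least power of two that is at least $1/H$. For $m=1,2,4,\dots,m^*$, let $R_m$ be the first $K_1l\lambda m$ nodes, and let $C_m$ be the last $\lceil K_1l^2\lambda/(mH^2)\rceil$ nodes. For a set $T\subset R_m$ of $m$ nodes and a node $v\in R_m\setminus T$, define
$$S(v,T)=\sum_{w\in C_m}(A_{vw}-r)\sum_{x\in T}(A_{xw}-r),\qquad g_m=\frac{m\Delta^2|C_m|}{l}.$$
We say that $v$ *matches* $T$ if $S(v,T)\ge g_m/2$.

**Algorithm 1**

**Input:** probe access to $A$, and $l,p,r,\delta$ with $nH^2\ge Kl^2\lambda$.

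**Phase 1:** Probe $R_1\times C_1$. Link two nodes $v,x\in R_1$ if $v$ matches $\{x\}$. Take the connected components as the classes of $R_1$.

**Phase 2:** For $m=2,4,\dots,m^*$, do the following. Let $T_c$ be the first $m$ nodes of class $c$ of $R_{m/2}$. Probe $R_m\times C_m$. Class $c$ of $R_m$ consists of $T_c$ and the nodes of $R_m$ that match it.

At the end, take the first $t$ nodes of each class of $R_{m^*}$ as the cores.

**Phase 3:** Cut each core into $50\lambda$ blocks of $\beta$ nodes. For each node $v$ outside the cores, start one walk at $0$ for each core. A step of a walk probes the pairs between $v$ and the next block of its core. It moves by $+1$ if at least $(r+\Delta/2)\beta$ edges are found, and by $-1$ otherwise.

In round $j=1,\dots,3\lambda$, advance each walk in turn until it reaches $-j$ or $3\lambda$. As soon as a walk reaches $3\lambda$, assign $v$ to its core and go on to the next node.

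The algorithm declares failure if an instruction cannot be carried out, if a node is left unassigned, or if Phase 3 takes more than $4n(l+2\lambda)$ steps in all.

## 4 Analysis

We say that an event holds *with high probability* if it fails with probability $O(e^{-5\lambda})$. We use $O(n^3)$ such events. Since $n\ge K$, they all hold together with probability at least $1-\delta/3$. We show that, when they hold, Phases 1 and 2 find the true cores and Phase 3 classifies every node correctly. Unless stated otherwise, probabilities in Sections 4 and 5 are conditional on the coloring.

Put $u=p(1-r)=p(1-p)+p\Delta$. Then
$$\Delta^2=Hu,\qquad H\le\Delta\le u,\qquad \operatorname{Var}A_{vw}\le E(A_{vw}-r)^2\le u\quad(v\neq w). \tag{1}$$

Consider a fixed color and a fixed set of $k\ge K_1l\lambda$ nodes. By the Chernoff bound for sampling without replacement, with high probability over the coloring, the set contains between $0.99k/l$ and $1.01k/l$ nodes of that color. We call the set *balanced* if this holds for every color. Since $mH\le2$, the sets $R_m$ and $C_m$ are large enough for this bound, and we assume that they are balanced. They are disjoint because $nH^2\ge Kl^2\lambda$.

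We use the following form of Bernstein's inequality [6, Theorem 2.10 and Corollary 2.11].

**Theorem 1 (Bernstein's Inequality)** *Let $X_1,\dots,X_N$ be independent, and suppose that $\sum_iE|X_i|^k\le \frac12k!\,Vb^{k-2}$ for all integers $k\ge2$. Then for $x>0$,*
$$\mathrm{Prob}\Big[\Big|\sum_i(X_i-EX_i)\Big|\ge x\Big]\le2\exp\Big(-\frac{x^2}{2V+2bx}\Big).$$

### 4.1 Phases 1 and 2

The first claim justifies trading columns for known nodes.

**Claim 2** *Fix a set $T\subset R_m$ of $m$ nodes of color $c$, and a node $v\in R_m\setminus T$. With high probability, $v$ matches $T$ if and only if $v$ has color $c$.*

**Proof.** For $w\in C_m$, let $Y_w=\sum_{x\in T}(A_{xw}-r)$ and $X_w=(A_{vw}-r)Y_w$. The $X_w$ are independent, and so are the two factors of each $X_w$. Hence $EX_w=m\Delta^2$ if both $v$ and $w$ have color $c$, and $EX_w=0$ otherwise. So $S(v,T)$ has mean at least $0.99g_m$ if $v$ has color $c$, and mean $0$ if not. It suffices to rule out a deviation of $0.4g_m$.

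Let $b=\max\{1,\sqrt{2mu}\}$. A centered variable $\xi$ with $|\xi|\le1$ satisfies $Ee^{\pm\xi/b}\le\exp(E\xi^2/b^2)$. Also $(EY_w)^2\le m^2\Delta^2\le2mu$, by (1) and $mH\le2$. Therefore
$$E\cosh(Y_w/b)\le\cosh(EY_w/b)\,e^{mu/b^2}\le e^{2mu/b^2}\le1+4mu/b^2 .$$
For $k\ge2$ we have $|y|^k/k!\le e^{|y|}-1-|y|\le2(\cosh y-1)$. It follows that
$$E|Y_w|^k\le8\,k!\,mu\,b^{k-2}.$$
By (1), $E|A_{vw}-r|^k\le u$. Thus Theorem 1 applies to the $X_w$ with $V=16|C_m|mu^2$, and
$$\frac{g_m^2}V=\frac{|C_m|\,mH^2}{16l^2}\ge\frac{K_1\lambda}{16}.$$
Moreover $g_m\ge K_1l\lambda u/H$, while $b\le2\sqrt{u/H}\le2u/H$. So $g_m/b\ge K_1\lambda$. A deviation of $0.4g_m$ therefore has probability $\exp(-\Omega(K_1\lambda))$. □

**Theorem 3** *Outside $O(n^3)$ events of probability $O(e^{-5\lambda})$, Phases 1 and 2 find the true cores. They use $O(l^3\lambda^2\log(2/H)/H^2)$ probes and $O(l^{3.26}\lambda^3/H^2)$ time.*

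**Proof.** Apply Claim 2 to every pair of nodes of $R_1$. For each $m\ge2$ and each color, apply it also to the first $m$ nodes of that color and every other node of $R_m$. These sets depend only on the coloring, so it does not matter that different rectangles overlap.

Suppose that all these tests are correct. Then the classes of $R_1$ are its color classes. Assume that the classes of $R_{m/2}$ are correct. By balance each has at least $m$ nodes, so $T_c$ consists of the first $m$ nodes of color $c$. Hence the classes of $R_m$ are correct. Finally, each class of $R_{m^*}$ has at least $0.99K_1\lambda/H\ge t$ nodes.

There are $O(\log(2/H))=O(\lambda)$ rectangles, each with $O(l^3\lambda^2/H^2)$ entries. This gives the number of probes.

For the time, we use Le Gall's result [17] that an $l\times l^2$ matrix can be multiplied by an $l^2\times l$ matrix in $O(l^{3.26})$ operations. The scores of Phase 1 are entries of the product of an $|R_1|\times|C_1|$ matrix with its transpose. This splits into $O(\lambda^3/H^2)$ products of the above shape. In each iteration of Phase 2, we first add up the rows of each $T_c$. We then multiply an $|R_m|\times|C_m|$ matrix by a $|C_m|\times l$ matrix, which splits into
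$$O(\lambda m)\cdot O(\lambda/(mH^2))=O(\lambda^2/H^2)$$
such products. Summing over the iterations proves the bound. □

### 4.2 Phase 3

We analyze Phase 3 as run with the true cores, which again depend only on the coloring. Whenever Phases 1 and 2 succeed, this is the actual run.

**Claim 4** *A node $v$ outside the cores is assigned correctly except with probability $O(le^{-5\lambda})$. The expected number of steps spent on $v$ is at most $2l+4\lambda$.*

**Proof.** Call the walk of $v$'s own color *true* and the others *false*. All steps are independent. By Chebyshev's inequality, a block count deviates from its mean by $\beta\Delta/2$ with probability at most $4/(\beta H)\le0.1$. So each step of the true walk goes up, and each step of a false walk goes down, with probability at least $0.9$. For the analysis, extend the walks indefinitely.

A walk ever gets $j$ units from $0$ against its drift with probability at most $9^{-j}$. By Hoeffding's inequality, after $50\lambda$ steps it is at least $3\lambda$ units along its drift, except with probability $e^{-13\lambda}$. Hence, except with probability $l(9^{-3\lambda}+e^{-13\lambda})$, every walk reaches the correct one of $\pm3\lambda$ within $50\lambda$ steps and never reaches the other. In that case no core runs out of blocks, and $v$ is assigned correctly.

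Round $j+1$ takes place only if the true walk reaches $-j$. The number of rounds is thus bounded by a variable of mean at most $9/8$ that is independent of the false walks. A false walk needs at most $5/4$ steps on average to descend one unit. The true walk needs at most $15\lambda/4$ steps on average to reach $3\lambda$. The expected total is at most $45l/32+15\lambda/4$. □

**Theorem 5** *Run with the true cores, Phase 3 outputs the color classes except with probability $O(n^2e^{-5\lambda})$. It takes time $O(n(l+\lambda)/H)$.*

**Proof.** Without the step limit, the numbers of steps spent on different nodes are independent, and each is at most $50l\lambda$. By Claim 4 and the Chernoff bound, their sum exceeds $2n(2l+4\lambda)$ with probability at most $\exp(-n/(75\lambda))\le e^{-5\lambda}$. Each step takes time $O(1/H)$. Correctness follows from Claim 4 and a union bound. □

### 4.3 Optimality of the Output

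It remains to relate the color classes to the cut size. The following observation is standard.

**Lemma 6** *If some algorithm outputs the planted partition with probability at least $1-\eta$, then that partition is the unique optimum with probability at least $1-2\eta$.*

**Proof.** Given the graph, the posterior probability of an $l$-partition is a nonincreasing function of its cut size. Let $\pi$ be the largest posterior probability. No algorithm succeeds with probability above $E\pi$, so $E\pi\ge1-\eta$. If $\pi>1/2$, the partition attaining $\pi$ is the unique optimum. The probability in question is therefore at least $E[\pi\mathbf 1_{\pi>1/2}]\ge E[2\pi-1]\ge1-2\eta$. □

Theorems 3 and 5, together with Lemma 6 for $\eta=\delta/3$, give our main result.

**Theorem 7** *If $nH^2\ge Kl^2\lambda$, then with probability at least $1-\delta$, Algorithm 1 outputs the planted partition and this partition is the unique optimum. The algorithm uses*
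$$O\!\left(\frac{n(l+\lambda)}H+\frac{l^3\lambda^2\log(2/H)}{H^2}\right)\text{ probes}\qquad\text{and}\qquad O\!\left(\frac{n(l+\lambda)}H+\frac{l^{3.26}\lambda^3}{H^2}\right)\text{ time}.$$

The number of probes is $O(n(l+\lambda)/H)$ whenever $nH^2\ge Kl^2\lambda^2$. The time has this order whenever the theorem applies and $nH\ge l^{2.26}\lambda^3$. Taking $\delta=1/n$, and noting that $2.26\cdot0.44<1$, we obtain the following.

**Corollary 8** *For constants $0<r<p<1$ there is a $c>0$ such that the following holds for large $n$. If $l\le c\sqrt n/\log n$, the optimal partition can be found with probability at least $1-1/n$ using $O(n(l+\log n))$ probes and $O(n^{1.63})$ time. If $l\le n^{0.44}$, the time is $O(n(l+\log n))$.*

Theorems 3 and 5 use only the lower bound in the definition of balance, and the fact that there are at most $l$ colors. So, under the same condition and with the same bounds, Algorithm 1 recovers an unknown number of classes of unequal sizes, provided that each has at least $n/l$ nodes and the nodes are in random order.

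## 5 An Algorithm for Weaker Signals

### 5.1 Motivation

When $p$ and $r$ are near $1/2$, Algorithm 1 needs $\Delta$ to exceed $n^{-1/4}$. Below that value, two rows of $A$ are too short to be compared. To reach $\Delta$ near $n^{-1/2}$, we first project the rows onto a space of dimension about $l$, which removes most of the noise. The projection is never formed. We only apply it to $O(\lambda)$ random vectors.

### 5.2 Algorithm

Let $a=\lceil K_1(l/H+\lambda/\Delta)\rceil$ and $h=\lceil K_1\lambda/H\rceil$. Let $R$ be the first $lh$ nodes. Fix three further disjoint sets $U,X,Y$, of sizes $la$, $lh$ and $K_1l\lambda$. There is room for them if $nH\ge Kl^2\lambda$. Define the polynomial
$$f(x)=\sum_{j>k/2}\binom kj\Big(\frac{1+2x}4\Big)^j\Big(\frac{3-2x}4\Big)^{k-j},\qquad k=\lceil10\ln n\rceil .$$
By Hoeffding's inequality, $f$ maps $[-0.02,0.02]$ into $[0,1/n]$ and maps $[0.98,1.02]$ into $[1-1/n,1]$.

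**Algorithm 2**

**Input:** probe access to $A$, and $l,p,r,\delta$ with $nH\ge Kl^2\lambda$.

**Phase 1:** Probe $U\times(U\cup X\cup Y)$. Let $N$ be the $U\times U$ matrix with diagonal entries $1/a$ and other entries $(A_{vw}-r)/(a\Delta)$. Put $F=f(N)$, and for $v\in X\cup Y$ put
$$\psi(v)=\frac1{\Delta\sqrt a}\,F\,(A_{vw}-r)_{w\in U}.$$
Draw a matrix $\Gamma$ with $K_1\lambda$ rows and independent uniform entries $\pm(K_1\lambda)^{-1/2}$. Compute $\Gamma F$ by Horner's rule, and then compute all the vectors $\Gamma\psi(v)$.

**Phase 2:** For each $y\in Y$ in turn, form the ball
$$B_y=\{v\in X:\ \|\Gamma\psi(v)-\Gamma\psi(y)\|\le0.3\}.$$
Keep it if it has at least $0.9h$ nodes and shares at most $h/2$ nodes with each ball already kept. For each kept ball $B$, form the class of nodes of $R$ that have at least $(r+\Delta/2)|B|$ neighbors in $B$. Take the first $t$ nodes of each class as the cores.

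**Phase 3:** Proceed as in Algorithm 1.

The algorithm also declares failure if it exceeds the time bound of Theorem 12.

### 5.3 Analysis of Algorithm 2

We may assume that $R,U,X,Y$ are balanced. We show that the points $\psi(v)$ gather around $l$ well-separated centers, and that Phase 2 keeps one nearly monochromatic ball for each center.

#### 5.3.1 Phase 1

We need a bound of Bandeira and van Handel [4, Corollary 3.12 and Remark 3.13]. Let $W$ be a symmetric matrix of order at most $n$ whose entries on and above the diagonal are independent, centered and at most $1$ in absolute value. If the variances in each row sum to at most $\sigma^2$, then
$$\mathrm{Prob}[\|W\|\ge4\sigma+x]\le n\exp(-\Omega(x^2)).\tag{2}$$

**Claim 9** *With high probability, the edges inside $U$ are such that the following holds conditionally on them. The points $\psi(v)$ are independent. The mean of $\psi(v)$ is a point $z_c$ that depends only on the color $c$ of $v$, and distinct centers $z_c$ are more than $1.2$ apart. Moreover $E\|\psi(v)-z_c\|^2\le2/K_1$, and $\psi(v)$ has variance at most $1/(K_1l)$ in every direction.*

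**Proof.** Let $e_c$ be the normalized indicator vector of color $c$ in $U$, and let $P=\sum_ce_ce_c^{\mathsf T}$. Balance gives $\|EN-P\|\le0.01$. We have $(a\Delta)^2=a^2Hu\ge K_1|U|u$ and $a\Delta\ge K_1\lambda$. So (2) gives $\|N-EN\|\le0.01$ with high probability.

Then $l$ eigenvalues of $N$ lie in $[0.98,1.02]$ and the others lie in $[-0.02,0.02]$. Consequently
$$\|F\|\le1,\qquad\|F-P\|\le0.05,\qquad\operatorname{tr}F^2\le2l .$$
If $U$ has $a_c$ nodes of color $c$, then $z_c=\sqrt{a_c/a}\,Fe_c$, which is within $0.06$ of $e_c$. The $e_c$ are orthonormal, so the centers are more than $1.2$ apart.

Different points $\psi(v)$ use disjoint sets of pairs. By (1), each has covariance matrix at most $F^2/(aH)$ in the semidefinite order. Since $aH\ge K_1l$, both variance bounds follow. □

**Claim 10** *With high probability, Phase 1 takes time $O(l^4\lambda^2/H^2+l^2\lambda^4/H)$.*

**Proof.** The sets $U,X,Y$ have size $O(l^2\lambda/H)$, so the probes fit within the bound. We store the edges found if $r\le1/2$, and the non-edges otherwise. In either case a pair is stored with probability at most $2u$. By the Chernoff bound, $O(u|U|^2+\lambda)$ pairs are stored inside $U$, and $O(u|U||X|+\lambda)$ other pairs are stored.

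The matrix $N$ is a linear combination of the stored matrix, the all-ones matrix and the identity. So multiplying a vector by $N$ takes time
$$O(u|U|^2+|U|+\lambda)=O(l^4/H^2+l^2\lambda^2/H).$$
Computing $\Gamma F$ takes $O(\lambda^2)$ such multiplications. The vectors $\Gamma\psi(v)$ then cost $O(\lambda)$ per stored pair and per node. This too is within the bound, because $\lambda u|U||X|\le\lambda^2u|U|^2+|X|^2$. □

#### 5.3.2 Phases 2 and 3

**Claim 11** *Outside $O(n^3)$ events of probability $O(e^{-5\lambda})$, Phase 2 finds the true cores in time $O(l^2\lambda^2/H^2+l^2\lambda^3/H)$.*

**Proof.** By the Johnson–Lindenstrauss lemma for random signs [3], with high probability $\Gamma$ changes the length of a fixed vector by at most $10\%$. So we may assume that $B_y$ contains every $v\in X$ with $\|\psi(v)-\psi(y)\|\le0.2$, and no $v$ for which this distance exceeds $0.35$.

Fix $y\in Y$ and condition on $\psi(y)$. Let $c(y)$ be the color of the nearest center. Every other center is more than $0.6$ from $\psi(y)$. A node of another color comes within $0.35$ of $\psi(y)$ only if it deviates from its center by $0.25$ in the direction of $\psi(y)$. By Claim 9 and Chebyshev's inequality, this has probability at most $16/(K_1l)$. These events are independent, and $|X|=lh$. So with high probability $B_y$ has at most $0.01h$ nodes whose color is not $c(y)$.

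Next, by Markov's inequality, each node is within $0.1$ of its center with probability at least $1-200/K_1$. For each color $c$, with high probability this holds for at least $0.9h$ nodes of color $c$ in $X$, and for at least one node $y$ of color $c$ in $Y$. For that node, $c(y)=c$ and $|B_y|\ge0.9h$.

Thus each color has a ball of size at least $0.9h$. Every ball of that size has at least $0.89h$ nodes of one color and at most $0.01h$ others. Two such balls share at least $2(0.89h)-1.01h>h/2$ nodes if their colors agree, and at most $0.02h$ nodes otherwise. Hence exactly one ball is kept for each color.

The pairs between $R$ and $X$ played no part in choosing the balls. For $v\in R$ and a kept ball $B$, the expected number of neighbors of $v$ in $B$ is on the correct side of the threshold by at least $0.4\Delta|B|$. Apply Theorem 1 to the centered edge indicators, with $V=u|B|$ and $b=1$. The test errs with probability $\exp(-\Omega(Hh))=\exp(-\Omega(K_1\lambda))$. So $R$ is classified correctly, and it has at least $0.99h\ge t$ nodes of each color.

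The distances take time $O(\lambda|X||Y|)$, the intersections take time $O(lh|Y|)$, and the final tests take time $O(lh|R|)$. □

**Theorem 12** *If $nH\ge Kl^2\lambda$, then with probability at least $1-\delta$, Algorithm 2 outputs the planted partition and this partition is the unique optimum. The running time is*
$$O\!\left(\frac{n(l+\lambda)}H+\frac{l^4\lambda^2}{H^2}\right).$$

**Proof.** Combine Claims 9–11, Theorem 5 and Lemma 6. The remaining term $l^2\lambda^4/H$ is at most $l^4\lambda^2/H^2$ if $\lambda\le l$. Otherwise it is at most $\lambda^6/H\le n\lambda/H$. □

The first term gives the order of the running time if $l$ is fixed, or if $nH\ge l^3\lambda^2$. In particular, we can compare directly with [10].

**Corollary 13** *Fix $l$ and $0<\epsilon\le1/2$, and let $\Delta\ge n^{-1/2+\epsilon}$. Let $M$ be the expected number of edges. The optimal partition can be found with probability $1-\exp(-\Omega(n^{\epsilon/3}))$ in time $O(Mn^{-5\epsilon/3})$.*

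**Proof.** Choose $\delta$ so that $\ln(n/\delta)=\lfloor n^{\epsilon/3}\rfloor$. Since $nH\ge n\Delta^2\ge n^{2\epsilon}$, Theorem 12 applies for large $n$ and gives time $O(n\lambda/H)$. Now use $1/H\le pn^{1-2\epsilon}$ and $M=\Theta(pn^2)$. □

## 6 Lower Bounds

### 6.1 The Leading Term

Assume $n/l\ge3$. Consider any adaptive randomized algorithm that outputs the planted partition with probability at least $1-2\delta\ge0.8$. Let $Q$ be its expected number of probes. We may assume that it never repeats a probe.

Let $\sigma$ be the coloring, and let $(x,y)$ be a uniformly random pair of nodes of different colors. Let $\sigma'$ be the coloring obtained by exchanging the colors of $x$ and $y$. The triples $(\sigma,x,y)$ and $(\sigma',x,y)$ have the same distribution. If $N_x$ is the number of probes involving $x$, then $EN_x=EN_y=2Q/n$.

Let $V_x$ be the set of other nodes with the color of $x$ under $\sigma$, and define $V_y$ likewise. The edge probabilities under $\sigma$ and $\sigma'$ differ only on the four *families*
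$$\{x\}\times V_x,\qquad\{x\}\times V_y,\qquad\{y\}\times V_x,\qquad\{y\}\times V_y .$$

**Claim 14** $Q=\Omega(nl/H)$.

**Proof.** Let $\tau=\lfloor10^{-4}/H\rfloor+1$ and $Q_0=l\tau/200$. Suppose that $Q\le nQ_0/100$. Then each of $N_x$ and $N_y$ exceeds $Q_0$ with probability at most $0.02$.

Interrupt the algorithm when it is about to make its $\tau$th probe in any one family. This run can be simulated by drawing $\tau-1$ answers for each family in advance. The squared Hellinger affinity of the two possible laws of one answer is
$$\Big(\sqrt{pr}+\sqrt{(1-p)(1-r)}\Big)^2=1-\Big(\sqrt{p(1-r)}-\sqrt{r(1-p)}\Big)^2\ge1-H .$$
So, for fixed $(\sigma,x,y)$, the laws of the run under $\sigma$ and $\sigma'$ are at total variation distance at most $\sqrt{4(\tau-1)H}\le0.02$.

Let $\mathcal E_{xy}$ be the event that the interruption is caused by a probe in $\{x\}\times V_y$ that is among the first $Q_0$ probes involving $x$. Define $\mathcal E_{xx}$ in the same way using $\{x\}\times V_x$. In the full run, at most $Q_0/\tau$ colors receive $\tau$ of the first $Q_0$ probes involving $x$. Given $\sigma$, $x$ and the full run, the color of $y$ is uniform among $l-1$ colors. Hence
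$$\mathrm{Prob}[\mathcal E_{xy}]\le\frac{Q_0}{\tau(l-1)}\le0.01 .$$
Passing from $\sigma$ to $\sigma'$ exchanges the roles of $V_x$ and $V_y$. Therefore $\mathrm{Prob}[\mathcal E_{xx}]\le0.01+0.02$. The same bounds hold for $y$. So the run is interrupted with probability at most $2(0.01+0.03+0.02)=0.12$.

Let $\alpha$ be the probability that the run finishes without interruption and outputs the partition given by $\sigma$. Let $\alpha'$ be the corresponding probability for the partition given by $\sigma'$. The same exchange gives $\alpha\le\alpha'+0.02$, and $\alpha+\alpha'\le1$. The algorithm thus succeeds with probability at most $0.51+0.12<0.8$, a contradiction. □

**Claim 15** *If the odds ratio $\rho$ is finite, then $Q=\Omega\big(n\lambda/(H(1+\ln\rho))\big)$.*

**Proof.** The two Kullback–Leibler divergences between the Bernoulli laws with means $p$ and $r$ sum to $\Delta\ln\rho$. Since $H=\Delta(1-1/\rho)$, this is at most $H(1+\ln\rho)$.

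Consider the joint law of $(\sigma,x,y)$ and the full run, first with the graph drawn from $\sigma$ and then with the graph drawn from $\sigma'$. By the chain rule, the divergence of the first law from the second is at most $H(1+\ln\rho)\cdot4Q/n$.

Under the first law, the output is the partition given by $\sigma$ with probability at least $0.8$. Under the second, this output is an error. Given $\sigma'$, different unordered pairs $\{x,y\}$ yield different partitions, and there are at least $n^2/4$ such pairs. So the event has probability at most $8\delta/n^2$ under the second law. By the data processing inequality, the divergence is at least $0.8\ln(n^2/(8\delta))-\ln2=\Omega(\lambda)$. □

**Theorem 16** *Let $nH\ge Kl^2\lambda$. Every algorithm that finds an optimal partition with probability at least $1-\delta$ makes*
$$\Omega\!\left(\frac nH\Big(l+\frac\lambda{1+\ln\rho}\Big)\right)$$
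*probes in expectation. The second term is read as $0$ if $\rho=\infty$.*

**Proof.** By Theorem 12, the planted partition is the unique optimum with probability at least $1-\delta$. The algorithm therefore outputs it with probability at least $1-2\delta$, and Claims 14 and 15 apply. □

### 6.2 The Start-Up Term

Our start-up cost falls from about $l^4/H^2$ to about $l^3/H^2$ when $nH^2$ passes $l^2$. We give evidence that the larger cost cannot be avoided below this point. Following Mardia, Verchand and Wein [19], we consider low-degree polynomials in a fixed set of probes. In this subsection only, the colors are independent and uniform, and $0<r<p<1$. Let $Z_{vw}$ indicate that $v$ and $w$ have the same color.

**Theorem 17** *Fix a set $\mathcal S$ of $Q$ pairs and an integer $D$. Put $L=\max\{1,\,n/l^2,\,2Q/l^4\}$, and suppose that $(D+2)^8(\rho H)^2L\le1$. Then every polynomial $\phi$ of degree at most $D$ in the entries of $A$ indexed by $\mathcal S$ satisfies*
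$$E[\phi Z_{12}]^2\le\frac2l\,E[\phi^2]\,E[Z_{12}^2].$$

A constant polynomial already achieves the factor $1/l$. Suppose that $l$ is large, $\rho$ is bounded, and $H$ and $nH^2/l^2$ are below a suitable inverse power of $\log n$. The theorem then says that polynomials of logarithmic degree need $l^4/H^2$ non-adaptive probes, up to logarithmic factors, to compare the colors of two given nodes. It makes no claim about adaptive algorithms.

**Proof.** For $\alpha\subseteq\mathcal S$, let $\kappa_\alpha$ be the joint cumulant of $Z_{12}$ and the variables $Z_{vw}$ with $vw\in\alpha$. We apply the bound of Schramm and Wein for binary observations [26, Theorem 2.7] to the edge probabilities $r+\Delta Z_{vw}\in[r,p]$. Since $\Delta^2/(r(1-p))=\rho H$, it reads
$$\frac{E[\phi Z_{12}]^2}{E[\phi^2]}\le\sum_{\alpha\subseteq\mathcal S,\ |\alpha|\le D}(\rho H)^{|\alpha|}\kappa_\alpha^2 .\tag{3}$$

Suppose that $\alpha$ has $e$ pairs and touches $k$ *free* nodes, meaning nodes other than $1$ and $2$. A cumulant vanishes if its variables split into two independent families. So $\kappa_\alpha=0$ unless $\alpha\cup\{12\}$ is connected and every free node has degree at least two. (The indicator at a free node of degree one is independent of all the other variables.) In the remaining case $k\le e$.

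The joint moment of a set of indicators is $l^{-j}$, where $j$ is the number of edges in a spanning forest of the corresponding pairs. This number is subadditive. Each product of moments in the moment–cumulant formula is therefore at most $l^{-(k+1)}$. The coefficients in that formula have absolute values summing to at most $(e+1)^e$. Hence
$$|\kappa_\alpha|\le(D+1)^e\,l^{-(k+1)}.$$

There are at most $((D+2)^2/2)^e$ possible shapes for $\alpha$. Fix one, and let $\nu$ be the fractional matching number of the graph induced on its free nodes. By half-integrality, that graph has disjoint edges and odd cycles covering $2\nu$ nodes. An edge has at most $2Q$ images in $\mathcal S$. A $j$-cycle has at most $(2Q)^{j/2}$ images, because the squared eigenvalues of the graph $\mathcal S$ sum to $2Q$. So the shape has at most $(2Q)^\nu n^{k-2\nu}$ copies.

By linear programming duality, the free nodes have weights in $[0,1]$, of total $k-\nu$, such that the two ends of each edge have total weight at most $1$. Here nodes $1$ and $2$ get weight $0$. Summing over the edges, and using that free nodes have degree at least two, gives $e\ge2(k-\nu)$. The contribution of the shape to (3) is thus at most
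$$l^{-2}\big((D+1)^2\rho H\big)^e\Big(\frac{2Q}{l^4}\Big)^\nu\Big(\frac n{l^2}\Big)^{k-2\nu}\le l^{-2}\big((D+1)^2\rho H\sqrt L\big)^e .$$
Summing over the shapes and over $e$ bounds (3) by $l^{-2}\sum_{e\ge0}2^{-e}=2/l^2$. Finally, $E[Z_{12}^2]=1/l$. □

## 7 Future Work

For constant $p$ and $r$ and $n^{0.44}<l\le c\sqrt n/\log n$, we have determined the number of probes but not, in general, the running time. Algorithm 1 would take time $n^{1+o(1)}l$ if the exponent of matrix multiplication were $2$. Can this time be reached without that assumption?

Our algorithms are given $p$ and $r$, and we have not optimized $K$. It would be useful to obtain the same bounds with unknown edge probabilities. It also remains open whether adaptive probing can beat the start-up cost $l^4/H^2$ in polynomial time in the range covered by Theorem 17.

## References

[1] E. Abbe, A. S. Bandeira and G. Hall. "Exact recovery in the stochastic block model," *IEEE Transactions on Information Theory* 62 (2016).

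[2] E. Abbe and C. Sandon. "Community detection in general stochastic block models: fundamental limits and efficient recovery algorithms," arXiv:1503.00609.

[3] D. Achlioptas. "Database-friendly random projections: Johnson–Lindenstrauss with binary coins," *Journal of Computer and System Sciences* 66 (2003).

[4] A. S. Bandeira and R. van Handel. "Sharp nonasymptotic bounds on the norm of random matrices with independent entries," *Annals of Probability* 44 (2016).

[5] R. B. Boppana. "Eigenvalues and graph bisection: an average-case analysis," *FOCS*, 1987.

[6] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*, Oxford University Press, 2013.

[7] A. Carpentier, C. Giraud and N. Verzelen. "Phase transition for stochastic block model with more than $\sqrt n$ communities," arXiv:2509.15822.

[8] Y. Chen and J. Xu. "Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices," *Journal of Machine Learning Research* 17 (2016).

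[9] B. Chin, E. Mossel, Y. Sohn and A. S. Wein. "Stochastic block models with many communities and the Kesten–Stigum bound," *COLT*, 2025.

[10] A. Condon and R. M. Karp. "Algorithms for graph partitioning on the planted partition model," *Random Structures and Algorithms* 18 (2001).

[11] M. E. Dyer and A. M. Frieze. "The solution of some random NP-hard problems in polynomial expected time," *Journal of Algorithms* 10 (1989).

[12] B. Even, C. Giraud and N. Verzelen. "Computation-information gap in high-dimensional clustering," *COLT*, 2024.

[13] U. Feige, P. Raghavan, D. Peleg and E. Upfal. "Computing with noisy information," *SIAM Journal on Computing* 23 (1994).

[14] M. R. Garey, D. S. Johnson and L. Stockmeyer. "Some simplified NP-complete graph problems," *Theoretical Computer Science* 1 (1976).

[15] S. Guo, E. X. Fang and J. Lu. "Tightness and error exponents of SDP with logarithmically many communities," arXiv:2610.09303.

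[16] K. G. Larsen, M. Mitzenmacher and C. Tsourakakis. "Clustering with a faulty oracle," *The Web Conference*, 2020.

[17] F. Le Gall. "Faster algorithms for rectangular matrix multiplication," *FOCS*, 2012.

[18] J. Mardia, H. Asi and K. A. Chandrasekher. "Finding planted cliques in sublinear time," arXiv:2004.12002.

[19] J. Mardia, K. A. Verchand and A. S. Wein. "Low-degree phase transitions for detecting a planted clique in sublinear time," *COLT*, 2024.

[20] A. Mazumdar and B. Saha. "Clustering with noisy queries," *NeurIPS*, 2017.

[21] F. McSherry. "Spectral partitioning of random graphs," *FOCS*, 2001.

[22] E. Mossel, J. Neeman and A. Sly. "Consistency thresholds for the planted bisection model," *Electronic Journal of Probability* 21 (2016).

[23] C. S. Mukherjee, P. Peng and J. Zhang. "Recovering unbalanced communities in the stochastic block model with application to clustering with a faulty oracle," *NeurIPS*, 2023.

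[24] P. Peng and J. Zhang. "Towards a query-optimal and time-efficient algorithm for clustering with a faulty oracle," *COLT*, 2021.

[25] R. Peng, H. Sun and L. Zanetti. "Partitioning well-clustered graphs: spectral clustering works!," *COLT*, 2015.

[26] T. Schramm and A. S. Wein. "Computational barriers to estimation from low-degree polynomials," *Annals of Statistics* 50 (2022).

[27] N. Tremblay, G. Puy, R. Gribonval and P. Vandergheynst. "Compressive spectral clustering," *ICML*, 2016.

[28] G. Valiant. "Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem," *Journal of the ACM* 62 (2015).

[29] V. Vu. "A simple SVD algorithm for finding hidden partitions," arXiv:1404.3918.

[30] J. Xia and Z. Huang. "Optimal clustering with noisy queries via multi-armed bandit," *ICML*, 2022.

[31] S.-Y. Yun and A. Proutière. "Optimal sampling and clustering in the stochastic block model," *NeurIPS*, 2019.
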